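# The price of observability for neural state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known ways of enforcing observability in a state-space model confine its matrices to special families. We determine how much restriction is unavoidable. Every complex pair $(A,C)$ with $n$ states and $m$ outputs lies within spectral-norm distance $\delta\sqrt{\lceil n/m\rceil}$ of a pair whose distance to unobservability is at least $\delta$. The bound is sharp, including its leading constant as $n/m\to\infty$. It is attained by one log-determinant regularizer, which also guarantees margin $\delta$ at every global minimizer of a smooth training loss. The same method separates eigenvalues at the optimal scale and bounds their condition numbers independently of the dimension. For bounded real pairs we obtain the same rate in $n$ and $m$, and we show that it fails without the norm bound.

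**Key words.** State-space models, observability, Hautus lemma, distance to unobservability, plank theorems, eigenvalue condition numbers

## I. Introduction

We study the cost of making a state-space layer observable, so that its initial hidden state is determined by its outputs. Gracyk [10] proposes losses for this purpose based on permutations, roots of unity, Fourier kernels and Vandermonde matrices. That work names lost expressivity as their main drawback, and suggests that they may restrict the parameters more than observability requires. This leaves open what observability does require.

Almost every system is observable, so the question must be quantitative. We ask for a margin: observability should survive every parameter error smaller than $\delta$. We then ask how far an arbitrary model must move to acquire that margin. In the worst case the answer is $(1+o(1))\,\delta\sqrt{n/m}$. No assumption on norm, normality or spectrum is needed.

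### A. Related work

The distance to uncontrollability, which is dual to our margin, goes back to Paige [14] and Eising [8]. Much of its literature concerns computing it for a given system [11, 4]; see also the survey [12]. Tsiamis and Pappas [17] show that it decays like $1/n$ for standard systems such as integrators. We know of no earlier sharp bound on how much a perturbation can increase it.

Our method comes from plank problems. Ortega-Moreno [13] gave a maximum-principle proof of Ball's complex plank theorem [1]. Glazyrin, Karasev and Polyanskii [9] extended it to polynomials: a Euclidean ball of radius $\delta\sqrt N$ contains a point at distance at least $\delta$ from the zeros of any nonzero complex polynomial of degree $N$. The Frobenius-norm statements in our Lemma 3 are essentially theirs. Used directly, their theorem misses our spectral-norm bound by a factor of order $\sqrt n$. We recover this factor by showing that only the degree along *rank-one* lines matters.

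Davies [7] asked how well a matrix can be diagonalized after a perturbation of size $\varepsilon$. Banks, Kulkarni, Mukherjee and Srivastava [2] obtained eigenvector condition number $4n^{3/2}(1+1/\varepsilon)$ using Gaussian noise. Theorem 4 improves this to $4\sqrt n/\varepsilon$.

### B. Contributions

- We determine the price of observability, with its asymptotically exact constant (Theorems 1 and 2).
- We give a training loss that enforces the margin, and a finite procedure that repairs a given model (Theorem 3).
- We show that diagonalizability with separated eigenvalues, which several results of [10] assume or enforce, can be had at the same time (Theorem 4).
- We treat real parameters through a dimension-free spectral splitting, and we exhibit an obstruction specific to the real field (Theorems 5 and 6).

All proofs are in the Appendix.

## II. Preliminaries

### A. Control theory

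Consider $\dot h=Ah+Bx$, $y=Ch$, or its discrete analogue, with $A\in\mathbb C^{n\times n}$ and $C\in\mathbb C^{m\times n}$. As in [10], the matrices are constant in time. Write

$$M=\begin{pmatrix}A\\ C\end{pmatrix},\qquad M(z)=\begin{pmatrix}A-zI\\ C\end{pmatrix},\qquad \tau(M)=\min_{z\in\mathbb C}\sigma_{\min}(M(z)).$$

We call $\tau$ the *margin*. By the Hautus lemma, $M$ is observable exactly when $\tau(M)>0$.

The margin is also the distance from $M$ to the unobservable pairs, in both the spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$ [8]. Indeed, $\tau$ is $1$-Lipschitz, and if $z$ and a unit vector $v$ attain the minimum, then $M-M(z)vv^*$ is unobservable.

The *price of observability* is

$$\Pi(n,m)=\sup_M\ \inf\{\|M'-M\| : \tau(M')\ge 1\}.$$

By scaling, margin $\delta$ costs $\delta\,\Pi(n,m)$ in the worst case.

### B. Matrix setup

Throughout, $k=\lceil n/m\rceil$. Let $f(M)$ be the determinant of the first $n$ rows of the observability matrix $(C;\,CA;\,CA^2;\dots)$. It vanishes on every unobservable pair, and it is a homogeneous polynomial of degree

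$$N=\sum_{i=1}^n\lceil i/m\rceil\le \frac{n(k+1)}2 .$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## III. Introductory methods

Two natural strategies give a margin of order at most $m/n$ per unit of norm. Let $m<n$.

### A. Roots of unity

Suppose $A$ is unitary, for instance a cyclic permutation. Some arc of length $2\pi m/n$ contains $m+1$ eigenvalues. Their eigenvectors span a space that meets $\ker C$ nontrivially. Testing at the midpoint of the arc gives $\tau\le\pi m/n$, whatever $C$ is.

### B. Random noise

In the same way, $\tau(M)$ is at most the $(m+1)$-th smallest singular value of $A$. Add Gaussian noise of spectral norm about $\varepsilon$ to $M=0$. By Szarek's estimates [16], the resulting margin is typically $O(\varepsilon m/n)$.

## IV. Theoretical results

### A. The price of observability

**Theorem 1.** Let $M$ be any complex pair and let $\delta>0$. The function

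$$\Psi(X)=\log|f(X)|-\frac{\|X-M\|_F^2}{2\delta^2}$$

attains its maximum, and every maximizer $M'$ satisfies

$$\tau(M')\ge\delta,\qquad \|M'-M\|\le\delta\sqrt k,\qquad \|M'-M\|_F\le\delta\sqrt N .$$

**Theorem 2.** Let $q=n/m$. Every pair with $\tau(M)\ge\delta>0$ satisfies

$$\|M\|^2\ge\delta^2\Big(q-\sqrt{2q\log(1+q)}\Big),\qquad \|M\|_F^2\ge \delta^2\,\frac{nq}{e}.$$

*Corollary.* Applying Theorem 2 to perturbations of the zero pair gives

$$\max\Big\{\frac qe,\ q-\sqrt{2q\log(1+q)}\Big\}\le\Pi(n,m)^2\le\lceil q\rceil .$$

In particular, $\Pi(n,m)\sim\sqrt{n/m}$ as $n/m\to\infty$. For $m\le n$, the Frobenius bound of Theorem 1 is also optimal up to a constant.

*Remark.* For $M=0$ and $m=1$ there is an explicit repair. Take $Ae_j=\delta\sqrt j\,e_{j+1}$ for $j<n$, $Ae_n=0$, and $C=\delta\sqrt n\,e_n^T$. This pair has norm $\delta\sqrt n$, and $M(z)^*M(z)=(A-z)(A-z)^*+\delta^2I$. Theorem 1 says that the same performance is available around every pair.

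### B. Training and repair

**Theorem 3.**

(a) Let $\mathcal L$ be a real-valued loss on complex pairs whose gradient is $\beta$-Lipschitz in the Frobenius norm. Every global minimizer $X$ of $\mathcal L-\beta\delta^2\log|f|$ satisfies

$$\tau(X)\ge\delta,\qquad \|\nabla\mathcal L(X)\|\le\beta\delta\sqrt k .$$

(b) Given $M$, $\delta>0$ and $0<\eta<1$, the procedure in Appendix C finds $X$ with $\tau(X)\ge(1-\eta)\delta$ and $\|X-M\|\le(1+\eta)\delta\sqrt k$. It takes at most

$$\eta^{-2}\Big(n+2N\log\big(\sqrt k+\|M\|/\delta\big)\Big)$$

steps. Each step uses one singular value decomposition, one computation of a nearest unobservable pair, and one maximization over a circle.

*Remark.* The loss $\mathcal L$ need not be convex. The regularizer takes $O(n^3)$ arithmetic operations to evaluate and uses no eigenvalues, yet it controls the Hautus matrix at every $z\in\mathbb C$.

### C. Observability with separated eigenvalues

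**Theorem 4.** Let $\|A\|\le1$ and $0<\varepsilon<1$. There is a complex pair $M'=(A';C')$ with $\|M'-M\|\le\varepsilon$ such that:

1. $\tau(M')\ge\varepsilon/\sqrt{3k}$;
2. the eigenvalues of $A'$ are simple and at least $\varepsilon/\sqrt{3n}$ apart;
3. every eigenprojection of $A'$ has norm at most $4/\varepsilon$;
4. $A'=V\Lambda V^{-1}$ with $\Lambda$ diagonal and $\|V\|\,\|V^{-1}\|\le4\sqrt n/\varepsilon$.

*Remark.* The order of the gap is optimal, since for $A=0$ all $n$ eigenvalues of $A'$ lie in a disc of radius $\varepsilon$. The norms in item 3 are the eigenvalue condition numbers, and their bound does not involve $n$.

### D. Real parameters

**Theorem 5.** There is an absolute constant $c>0$ with the following property. For every real pair with $\|A\|,\|C\|\le1$ and every $0<\varepsilon\le1$, there is a real pair $M'$ with

$$\|M'-M\|\le\varepsilon,\qquad \tau(M')\ge c\,\varepsilon^{36}/\sqrt k .$$

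The margin is still taken over all complex $z$. For fixed $\varepsilon$ and $m\le n$, its order $\sqrt{m/n}$ is optimal by Theorem 2. We have not optimized the power of $\varepsilon$, but the next result shows, after rescaling, that it cannot be $1$.

**Theorem 6.** For $m=1$ and every $n\ge2$, there is a real pair $M$ such that $\tau(M+E)\le7/n$ for every real $E$ with $\|E\|\le1$.

For the same pair, Theorem 1 gives a complex perturbation of norm at most $1$ with margin at least $1/\sqrt n$.

## V. Conclusions and limitations

Robust observability does not require a special architecture. Complex pairs with margin $\delta$ come within $\delta\sqrt{\lceil n/m\rceil}$ of every model, and this radius is asymptotically the smallest possible.

Our results concern time-invariant dynamics and do not cover input-dependent selection. The repaired state matrix is generally dense. Theorem 3(a) concerns global minimizers, and Theorem 3(b) counts exact steps rather than bit operations. The margin measures robustness to parameter error; recovering the initial state from noisy outputs can still be ill-conditioned. We leave open the best power of $\varepsilon$ in Theorem 5, and whether an obstruction like Theorem 6 exists for $m\ge2$.

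## Appendix

### A. The upper bound on the price

Let $M_0$ be the shift pair: the $i$-th row of $C$ is $e_i^T$, and $e_i^TA=e_{i+m}^T$, where $e_i=0$ for $i>n$. Then $f(M_0)=1$ and $\|M_0\|_F^2=n$. In particular, $f\not\equiv0$.

**Lemma 1.** If $R$ has rank one, then $s\mapsto f(M+sR)$ has degree at most $k$.

*Proof.* Let $K(M)$ be the $nk\times nk$ matrix that sends $(x_0,\dots,x_{k-1})$ to the vectors $x_{j+1}-Ax_j$ for $0\le j\le k-2$, together with the first $n$ entries of $(Cx_0,\dots,Cx_{k-1})$.

The change of variables to $(x_0,\,x_1-Ax_0,\,\dots,\,x_{k-1}-Ax_{k-2})$ has determinant one. It makes $K(M)$ block triangular and shows that $\det K(M)=\pm f(M)$, with a fixed sign.

The map $M\mapsto K(M)$ is affine. A rank-one change of $M$ changes each of the $k$ block columns by rank at most one. Hence $K(M+sR)=K(M)+sK_1$ with $\operatorname{rank}K_1\le k$. $\square$

Put $\gamma(x)=(x^2-1)/2-\log x$. Since $\log x\le x-1$, we have $\gamma(x)\ge(x-1)^2/2$. In the next lemma, case (a) is classical weighted potential theory [15], and case (b) follows the argument of [13, 9].

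**Lemma 2.** Let $U$ be subharmonic on $\mathbb C$, and put $H(s)=U(s)-|s|^2/2$. Let $d>0$, $a\in\mathbb C$ and $|s_0-a|=x\sqrt d$. Suppose that either

(a) $x>1$, $a=0$, and $U(s)\le d\log|s|+O(1)$ as $s\to\infty$; or

(b) $0<x<1$, and $U(s)-d\log|s-a|$ extends to a subharmonic function on $\mathbb C$.

Then

$$\max_{|s-a|=\sqrt d}H(s)\ge H(s_0)+d\,\gamma(x).$$

*Proof.* Write

$$H(s)=\Big[d\log|s-a|-\tfrac12|s-a|^2\Big]+H_1(s).$$

The function $H_1$ equals $U(s)-d\log|s-a|$ plus a real affine function. It is therefore subharmonic on the side of the circle that contains $s_0$, and in case (a) it is bounded above at infinity. By the maximum principle, its maximum on the circle is at least $H_1(s_0)$.

The bracket is constant on the circle, where it exceeds its value at $s_0$ by $d\,\gamma(x)$. $\square$

**Lemma 3.** On a space of complex rectangular matrices, let

$$u=u_0+\sum_i\delta_i^2\log|f_i|,$$

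where the sum is finite, the $f_i$ are nonzero polynomials, and $\delta_i>0$. Assume that $u_0$ is continuous, subharmonic on complex lines, and at most $O(\log(2+\|X\|))$. Suppose that, for some $d>0$,

$$u(X+sR)\le d\log|s|+O(1)\qquad(s\to\infty)\tag{1}$$

for each $X$ and each $R$ of rank one.

Then $u(X)-\|X-M\|_F^2/2$ attains its maximum. Every maximizer $X$ satisfies $\|X-M\|\le\sqrt d$ and has Frobenius distance at least $\delta_i$ from the zero set of $f_i$. If (1) holds for all $R$ with $d'$ in place of $d$, then also $\|X-M\|_F\le\sqrt{d'}$.

*Proof.* The objective is upper semicontinuous, finite somewhere, and tends to $-\infty$ at infinity. So a maximizer $X$ exists, and every $f_i(X)\ne0$.

Parametrize a complex line through $X$ isometrically in the Frobenius norm, with $s=0$ at the point nearest to $M$. Up to a constant, the objective on this line has the form $H$ of Lemma 2, and $X$ corresponds to a maximizer $s_0$. Thus neither case of that lemma can occur. We apply this to three lines.

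First let $E=X-M\ne0$, and let $a_1,b_1$ be its top unit left and right singular vectors. On the line $X+(s-\|E\|)a_1b_1^*$, the squared distance to $M$ is $|s|^2$ plus a constant, and $s_0=\|E\|$. Case (a) and (1) give $\|E\|\le\sqrt d$.

Next, the line through $M$ and $X$ gives $\|E\|_F\le\sqrt{d'}$ in the same way.

Finally, take a line through $X$ and a zero of $f_i$, with parameter $a$. The restriction of $f_i$ is divisible by $s-a$, so case (b), with $\delta_i^2$ in place of $d$, gives $|s_0-a|\ge\delta_i$. $\square$

*Proof of Theorem 1.* Apply Lemma 3 to $u=\delta^2\log|f|$. Lemma 1 allows $d=\delta^2k$, and we may take $d'=\delta^2N$. Every unobservable pair is a zero of $f$, so $\tau(M')\ge\delta$. $\square$

### B. The lower bound on the price

We use the curvature formula for a holomorphic family of subspaces [5]. The resulting area bound is analogous to the Berger–Shaw inequality [3].

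*Proof of Theorem 2.* Put $G(z)=M(z)^*M(z)\succeq\delta^2I$ and $\psi=\log\det G$. Let $I_0=(I;0)$, and let $Q(z)=I-M(z)G(z)^{-1}M(z)^*$, an orthogonal projection of rank $m$. Differentiation gives

$$\partial_z\partial_{\bar z}\psi=\operatorname{tr}\big(G^{-1}I_0^*QI_0\big)\le m/\delta^2 .$$

Hence $\psi-m|z|^2/\delta^2$ is superharmonic. If $\bar\psi(r)$ denotes the mean of $\psi$ on $|z|=r$, then $\bar\psi(r)-mr^2/\delta^2$ is nonincreasing in $r$.

Also $\det G(z)\ge|\det(A-z)|^2$, so Jensen's formula gives $\bar\psi(r)\ge n\log r^2$. With $R^2=q\delta^2$, we conclude that

$$n\log R^2-n\le\bar\psi(r)-nr^2/R^2\qquad(0\le r\le R).\tag{2}$$

At $r=0$, the arithmetic-geometric mean inequality gives $\psi(0)\le n\log(\|M\|_F^2/n)$. Then (2) yields $\|M\|_F^2\ge nR^2/e$, which is the Frobenius bound.

For the spectral bound we may assume $\|M\|<R$. Take $\|M\|<r<R$ and put $T(z)=C(A-z)^{-1}$. On $|z|=r$,

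$$\det G=|\det(A-z)|^2\det(I_m+TT^*).$$

The mean of $\|T\|_F^2$ on this circle is $\sum_{j\ge0}r^{-2j-2}\|CA^j\|_F^2$. Since $C^*C\preceq r^2I-A^*A$, this is bounded by a telescoping sum, and is at most $n$. Concavity of the logarithm now gives

$$\bar\psi(r)\le n\log r^2+m\log(1+q).$$

With $x=r^2/R^2<1$, inequality (2) implies

$$\frac{(1-x)^2}2\le x-1-\log x\le\frac{\log(1+q)}q .$$

Letting $r$ decrease to $\|M\|$ finishes the proof. $\square$

### C. Training and repair

*Proof of Theorem 3(a).* Put $M=X-\nabla\mathcal L(X)/\beta$. For every $F$, minimality and smoothness give

$$\beta\delta^2\log\Big|\frac{f(X+F)}{f(X)}\Big|\le\mathcal L(X+F)-\mathcal L(X)\le\frac\beta2\Big(\|X+F-M\|_F^2-\|X-M\|_F^2\Big).$$

Thus $X$ maximizes the function $\Psi$ of Theorem 1 for this $M$. Both claims follow. $\square$

*Proof of Theorem 3(b).* Start at a maximizer of $\Psi$ on the circle $\{M+sM_0:|s|=\delta\}$. Repeat either of the following moves while one applies.

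1. If $\|X-M\|>(1+\eta)\delta\sqrt k$, replace the top singular value of $X-M$ by the complex number of modulus $\delta\sqrt k$ that maximizes $\Psi$.
2. If $\tau(X)<(1-\eta)\delta$, find a nearest unobservable pair $Z$ in the Frobenius norm. On the complex line through $X$ and $Z$, maximize $\Psi$ over the circle of radius $\delta$ about $Z$.

By Lemmas 1 and 2, each move increases $\Psi$ by at least $\eta^2/2$.

The polynomial $f(M+sM_0)$ is monic of degree $N$, so the starting value is at least $N\log\delta-n/2$. Hadamard's inequality gives $|f(X)|\le\|X\|^N$, so Theorem 1 gives $\max\Psi\le N\log(\|M\|+\delta\sqrt k)$. Dividing the difference by $\eta^2/2$ bounds the number of moves. $\square$

### D. Separated eigenvalues

*Proof of Theorem 4.* Let $\operatorname{disc}(A)$ be the discriminant of the characteristic polynomial. Let $w(A)$ be the area average of $\log|\det(A-z)|$ over $|z|\le2$. Apply Lemma 3 to

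$$u=\frac{\varepsilon^2}{3k}\log|f|+\frac{\varepsilon^2}{6n}\log|\operatorname{disc}(A)|+\frac{\varepsilon^2}3\,w(A).$$

Along a rank-one line, the coefficients of the characteristic polynomial are affine in $s$. So the discriminant has degree at most $2n-2$ in $s$, and $w\le\log|s|+O(1)$. We may therefore take $d=\varepsilon^2$. A maximizer $M'$ satisfies $\|M'-M\|\le\varepsilon$ and item 1.

Moreover, $A'$ has Frobenius distance at least $\varepsilon/\sqrt{6n}$ from every matrix with a repeated eigenvalue. In a Schur basis, moving two eigenvalues to their midpoint costs $|\lambda_i-\lambda_j|/\sqrt2$. This proves item 2.

For $|\lambda|\le2$, the average of $\log|\lambda-z|$ over the disc is $|\lambda|^2/8$ plus a constant. Since $\|A'\|<2$, near $A'$ we have $w=\sum_j|\lambda_j|^2/8$ plus a constant.

Let $P_j$ be the eigenprojections of $A'$, and fix an $n\times n$ matrix $F$. For small $s$, the eigenvalues of $A'+sF$ are holomorphic, with

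$$\lambda_j(s)=\lambda_j+s\operatorname{tr}(P_jF)+O(s^2).$$

Average the maximality inequality over a small circle $|s|=t$. The quadratic penalty increases on average by $t^2\|F\|_F^2/2$. The first two terms of $u$ do not decrease on average, and the mean of $|\lambda_j(s)|^2$ is at least $|\lambda_j|^2+t^2|\operatorname{tr}(P_jF)|^2$. Hence

$$\sum_j|\operatorname{tr}(P_jF)|^2\le\frac{12}{\varepsilon^2}\|F\|_F^2 .\tag{3}$$

Taking $F=P_j^*$ proves item 3.

Write $P_j=v_jy_j^*$. Applying (3) to rank-one matrices and taking convex combinations gives

$$\sum_j(v_j^*\rho v_j)(y_j^*\sigma y_j)\le12/\varepsilon^2$$

for all positive semidefinite $\rho,\sigma$ of trace one.

For $t\in(0,\infty)^n$, let $V_t$ have columns $\sqrt{t_j}\,v_j$. Its inverse has rows $y_j^*/\sqrt{t_j}$, so

$$\|V_t\|^2+\|V_t^{-1}\|^2=\max_{\rho,\sigma}\sum_j\big(t_j\,v_j^*\rho v_j+t_j^{-1}y_j^*\sigma y_j\big).$$

The sum is convex in $t$ and linear in $(\rho,\sigma)$, which ranges over a compact convex set. By the minimax theorem [6] and Cauchy–Schwarz, the infimum over $t$ equals

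$$\max_{\rho,\sigma}\ 2\sum_j\sqrt{(v_j^*\rho v_j)(y_j^*\sigma y_j)}\le\frac{2\sqrt{12n}}{\varepsilon}.$$

Since $2\|V_t\|\|V_t^{-1}\|\le\|V_t\|^2+\|V_t^{-1}\|^2$ and $\sqrt{12}<4$, item 4 follows. $\square$

### E. Real parameters

Complex lines are not available among real pairs. We therefore first split a real matrix into a complex part, its conjugate, and a real part of bounded dimension.

**Lemma 4.** Let $A$ be real with $\|A\|\le1$, and let $h>0$ be smaller than an absolute constant. There is a real $X$ with $\|X-A\|\lesssim\sqrt h$ and an $X$-invariant decomposition

$$\mathbb C^n=W\oplus\overline W\oplus\mathbb Cv_1\oplus\dots\oplus\mathbb Cv_\ell$$

such that:

(a) the $v_j$ are real unit eigenvectors, their eigenvalues satisfy $|\lambda_i-\lambda_j|\gtrsim h^3$ for $i\ne j$, and $\ell\lesssim h^{-3}$;

(b) every projection of the decomposition has norm $\lesssim h^{-4}$;

(c) $\|(X-z)v\|\gtrsim h^2\|v\|$ whenever $v\in W$ and $\operatorname{Im}z\le h/2$.

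*Proof.* Put $\Phi(Y)=\sum_j|\operatorname{Im}\lambda_j(Y)|$. Let $Y$ maximize

$$\Phi(Y)-\frac{\|Y-A\|_F^2}{2h}$$

over real $Y$ with $\|Y-A\|\le1$, and put $E=Y-A$.

*Step 1: the perturbation is small.* On $|\lambda|<3$ we have

$$|\operatorname{Im}\lambda|=\frac1\pi\int_{-3}^3\log|\lambda-t|\,dt+\operatorname{Re}g(\lambda)$$

for a fixed holomorphic $g$. This holds because the left side and the integral term have the same distributional Laplacian there.

Suppose $s_0=\|E\|>0$, and let $a_1,b_1$ be real top unit singular vectors of $E$. For real $|s|\le s_0$, the matrix $Y_s=Y+(s-s_0)a_1b_1^T$ is admissible and has norm at most $2$. Writing $\det(Y_s-t)=\alpha(t)+s\beta(t)$, we get

$$\Phi(Y_s)=\frac1\pi\int_{-3}^3\log|\alpha(t)+s\beta(t)|\,dt+\operatorname{Re}\operatorname{tr}g(Y_s).$$

The last term has derivative $\operatorname{Re}\,b_1^Tg'(Y_s)a_1$. This is bounded by an absolute constant, by the power series of $g'$.

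For real $\alpha,\beta$, the mean of $\log|\alpha+s\beta|$ over $|s|\le s_0/2$ is at least $\log|\alpha+s_0\beta|$ minus an absolute constant. After scaling, this says that

$$\xi\mapsto\int_{-1/2}^{1/2}\log|s-\xi|\,ds-\log|1-\xi|$$

is bounded below on $\mathbb R$. Indeed, it is continuous for $\xi\ne1$, tends to $+\infty$ at $1$, and tends to $0$ at infinity.

Averaging the maximality inequality over $|s|\le s_0/2$ therefore gives $3s_0^2/(8h)\lesssim1$. So $\|E\|\lesssim\sqrt h$, and we may assume $\|E\|\le1/2$. For every real $F$ with $\|F\|\le1/2$, maximality now gives

$$\Phi(Y+F)-\Phi(Y)-\frac{\operatorname{tr}(E^TF)}h\le\frac{\|F\|_F^2}{2h}.\tag{4}$$

*Step 2: three bounded projections.* Let $P$ be the spectral projection of $Y$ for the open upper half-plane, and put $J=2\operatorname{Im}P=-i(P-\overline P)$. Under a small perturbation $F$, the sum of the corresponding eigenvalues changes by $\operatorname{tr}(PF)+o(\|F\|)$. Hence, for real $F$,

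$$\Phi(Y+F)\ge\Phi(Y)+\operatorname{tr}(JF)-o(\|F\|).$$

Comparison with (4) forces $J=E^T/h$, so $\|J\|\lesssim h^{-1/2}$. Since $P\overline P=\overline PP=0$,

$$P=\frac{iJ-J^2}2,\qquad P_0:=I-P-\overline P=I+J^2 .$$

Both have norm $\lesssim1/h$.

Set $W=\operatorname{range}P$ and $X=Y-hJ$. Then $X$ is real and $\|X-A\|\le2\|E\|$. It equals $Y+ih$ on $W$, $Y-ih$ on $\overline W$, and $Y$ on the range of $P_0$.

*Step 3: proof of (c).* Let $v\in W$ be a unit vector and let $\operatorname{Im}z\le-h/2$. Put $F_+=-(Y-z)vv^*P$ and $F=F_++\overline{F_+}$.

The matrix $Y+F$ preserves $W$ and $\overline W$, and agrees with $Y$ on the range of $P_0$. Its eigenvalues $\mu_j$ on $W$ include $z$. The left side of (4) is therefore

$$2\sum_j\big(|\operatorname{Im}\mu_j|-\operatorname{Im}\mu_j\big)\ge2h .$$

Thus $\|F\|_F\ge\min(1/2,2h)$. As $\|F\|_F\le2\|P\|\,\|(Y-z)v\|$, we obtain $\|(Y-z)v\|\gtrsim h^2$. Shifting by $ih$ proves (c).

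*Step 4: proof of (a).* Let $Y_0$ be the restriction of $Y$ to the real range of $P_0$. Its eigenvalues are real. For a real operator $F_0$ on this space, apply (4) to $F=F_0P_0$. Since $JF=0$, there is an absolute $c_1>0$ such that

$$\Phi(Y_0+F_0)\lesssim h^{-3}\|F_0\|_F^2\qquad\text{whenever }\|F_0\|_F\le c_1h.\tag{5}$$

Suppose two eigenvalues $\lambda,\lambda'$ of $Y_0$, counted with multiplicity, are within $t$ of each other. Choose a real Schur basis whose leading block is $\left(\begin{smallmatrix}\lambda&b\\0&\lambda'\end{smallmatrix}\right)$ with $b\ge0$. Adding $\left(\begin{smallmatrix}0&t\\-t&0\end{smallmatrix}\right)$ to this block creates eigenvalues with

$$|\operatorname{Im}\mu|^2=t(b+t)-\frac{(\lambda-\lambda')^2}4\ge\frac{3t^2}4 .$$

For $t=c_2h^3$ with $c_2$ small, this contradicts (5). So the eigenvalues are simple and more than $c_2h^3$ apart. They lie in $[-2,2]$, which proves (a).

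*Step 5: proof of (b).* Let $z=x+iy$ with $|z|\le3$ and $0<|y|\le1$. Let $v$ be a complex unit vector in the range of $P_0$, and put $r=(Y_0-z)v$. We claim that

$$\|r\|\gtrsim(h|y|)^{3/2}.\tag{6}$$

We may assume $\|r\|\le|y|/4$. For any $\theta$, write $e^{i\theta}v=a+ib$ with $a,b$ real. The real part of $e^{i\theta}r$ is $(Y_0-x)a+yb$, so

$$|y|\,\|b\|\le5\|a\|+|y|/4 .$$

Together with $\|a\|^2+\|b\|^2=1$, this forces $\|a\|\ge|y|/10$. Since $\theta$ is arbitrary, the matrix $[\operatorname{Re}v,\ \operatorname{Im}v]$ has smallest singular value at least $|y|/10$.

There is therefore a real $F_0$ with $F_0v=-r$ and $\|F_0\|_F\le10\|r\|/|y|$. Then $z$ and $\bar z$ are eigenvalues of $Y_0+F_0$. Either $\|F_0\|_F>c_1h$, or (5) gives $|y|\lesssim h^{-3}\|r\|^2/y^2$. Each alternative implies (6).

Put $\rho=c_2h^3/2$. The eigenprojection of $Y_0$ at $\lambda_j$ equals

$$\frac1{2\pi i}\oint_{|z-\lambda_j|=\rho}\Big(1-\frac{(z-\lambda_j)^2}{\rho^2}\Big)^2(z-Y_0)^{-1}\,dz .$$

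On the contour, the scalar factor has modulus $4y^2/\rho^2$. By (6), the integral has norm $\lesssim h^{-3/2}\rho^{-1/2}\lesssim h^{-3}$. Composing with $P_0$ proves (b). $\square$

*Proof of Theorem 5.* Apply Lemma 4 with $h$ a small constant times $\varepsilon^2$, so that $\|X-A\|\le\varepsilon/2$. Let $P,\overline P,P_1,\dots,P_\ell$ be the projections of the decomposition, and put $\eta=h^8$.

If $W\ne0$, apply Theorem 1 to $(X|_W,C|_W)$. This gives perturbations $F_A:W\to W$ and $F_C:W\to\mathbb C^m$, of norm at most $\eta$, after which the restricted pair has margin at least $\eta/\sqrt k$. Also choose real vectors $g_j$ with $\|g_j\|\le\eta$ and $\|Cv_j+g_j\|\ge\eta$. Define the real matrices

$$A'=X+F_AP+\overline{F_AP},\qquad C'=C+F_CP+\overline{F_CP}+\sum_jg_jv_j^TP_j .$$

This second perturbation has norm $\lesssim\eta h^{-7}=h$, so $\|M'-M\|\le\varepsilon$. Each summand of the decomposition is $A'$-invariant, and the restriction of $M'$ to it has margin at least $\eta/\sqrt k$. Property (c) persists because $\eta\ll h^2$.

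Fix $z$. For a small absolute $c_3>0$, the bound $\|(A'-z)v\|\ge c_3h^3\|v\|$ holds on all summands but at most one. Indeed, it can fail on $W$ only if $\operatorname{Im}z>h/2$, on $\overline W$ only if $\operatorname{Im}z<-h/2$, and on $\mathbb Cv_j$ only if $|z-\lambda_j|<c_3h^3$. These regions are disjoint.

Let $x$ be a unit vector and put $t=\|M'(z)x\|$. Let $x_*$ be the component of $x$ in the exceptional summand, or zero if there is none. The projections commute with $A'$, so every other component has norm $\lesssim h^{-7}t$. Summing gives $\|x-x_*\|\lesssim h^{-10}t$.

We also have $\|(A'-z)x_*\|\lesssim h^{-4}t$ and, since $\|C'\|\le2$, $\|C'x_*\|\lesssim h^{-10}t$. The margin on the exceptional summand then gives $\|x_*\|\lesssim h^{-18}\sqrt k\,t$. Therefore $1\lesssim h^{-18}\sqrt k\,t$, that is, $t\gtrsim\varepsilon^{36}/\sqrt k$. $\square$

*Proof of Theorem 6.* Let $p$ be the monic polynomial with $p(2\cos\theta)=2\cos n\theta$, and put $x(t)=(1,t,\dots,t^{n-1})^T$. Let $A_1$ be the companion matrix of $p$ with ones on the superdiagonal, and let $C_1=e_2^T$. This pair satisfies

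$$M_1(t)\,x(t)=(0,\dots,0,-p(t),\,t)^T .$$

For large $L$, put

$$S=\operatorname{diag}(1,L,\dots,L^{n-1}),\qquad S'=\operatorname{diag}(L^{n-1},\dots,L,1,1).$$

Define $A=L^{n-1}S^{-1}A_1S$ and $C=C_1S$. For real $E$ with $\|E\|\le1$,

$$M(L^{n-1}t)+E=S'\big(M_1(t)+\widetilde E\big)S,\qquad \widetilde E=S'^{-1}ES^{-1}.$$

Every entry of $\widetilde E$ is $O(1/L)$, except the last two entries of its first column. Call these $a,b\in[-1,1]$. Here and below, the constants depend only on $n$, and $|t|\le2$.

In the first $n-1$ rows of $M_1(t)$, the last $n-1$ columns form a unit triangular matrix. So the first $n-1$ rows of $M_1(t)+\widetilde E$ annihilate a vector $\widetilde x=x(t)+O(1/L)$ whose first entry is $1$. The vector $S^{-1}\widetilde x$ has norm at least $1$, and testing on it gives

$$\tau(M+E)\le|a-p(t)|+|b+t|+O(1/L).$$

Write $-b=2\cos\theta_0$. Some $\theta$ within $\pi/n$ of $\theta_0$ satisfies $2\cos n\theta=a$. With $t=2\cos\theta$, the right side is at most $2\pi/n+O(1/L)$, uniformly in $E$. This is at most $7/n$ for large $L$. $\square$
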